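# The Limits of Mini-batching in Dual Free SDCA with Non-convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much mini-batching can accelerate dual free Stochastic Dual Coordinate Ascent (SDCA) when the losses are non-convex and their average is convex. Let $n$ be the number of examples, $b$ the batch size and $K$ the condition number, with $n\ge1280b$ and $K\ge b^2+\sqrt{nb}$. For quadratic losses we determine the best worst-case asymptotic rate of the expected sub-optimality. The number of iterations per digit of accuracy is

- $\Theta(K^2/b)$ for a constant step size and a fixed sampling designed from the features and smoothness constants;
- $\Theta(K^2/b^{3/2})$ for a constant step size and a fixed sampling designed from the whole problem;
- $\Theta(K^2/b^2)$ for unbiased adaptive sampling with adaptive step sizes bounded away from zero.

If also $K\ge b^4$, the first and third statements extend to twice differentiable smooth losses. Thus the optimal speedup is superlinear in $b$, and on quadratic losses adaptivity is worth a factor of order $\sqrt b$. For $b=1$ and $K^2\ge n$, the lower bound shows that the non-convex guarantee of He, Tappenden and Takáč is tight up to a constant.

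**Keywords:** SDCA, Lower Bounds, Adaptive Sampling, Mini-batch, Balanced Sampling

## 1 Introduction

Given vectors $x_1,\dots,x_n\in\mathbb R^d$, losses $\phi_i:\mathbb R\to\mathbb R$ and $\lambda>0$, consider the problem

$$\min_{w\in\mathbb R^d}P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2.\tag{P}$$

The first term is assumed convex in $w$, but the individual losses need not be.

Dual free SDCA solves (P) in $O((n+K^2)\log(1/\epsilon))$ iterations, where $K$ is the condition number (Shalev-Shwartz, 2015, 2016). Both papers ask whether the square is necessary. Csiba and Richtárik (2015) treat an arbitrary fixed mini-batch sampling. For normalized data, their bound improves at best linearly with the batch size $b$. He, Tappenden and Takáč (2018) introduce adfSDCA, which recomputes its probabilities and step size at every iteration. They also construct mini-batches with prescribed non-uniform marginals. For dense unit-norm data with $d\ge b$, the contraction factor in their Theorem 5 gives $O((n/b+K^2)\log(1/\epsilon))$ iterations, so the term $K^2$ does not improve with $b$.

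We ask how far that term can be reduced by the best choice of marginals, joint law and step sizes. The earlier lower bounds for SDCA that we know of concern convex losses and non-adaptive sampling (Arjevani et al., 2015; Arjevani and Shamir, 2016; Hannah et al., 2018). Dependent mini-batches have been used to reduce the variance of SGD (Zhang et al., 2017). In particular, Bardenet et al. (2021) obtain variance of order $b^{-1-1/d}$, a gain that fades as the dimension grows. The gains below do not depend on the dimension.

**Notation and Assumptions.** The matrix $X$ has rows $x_i^T$, with $\|x_i\|\le1$ and $X\neq0$. Each $\phi_i'$ is $\tilde L_i$-Lipschitz with $0<\tilde L_i\le L$. We set

$$K=\frac L\lambda,\qquad Q=\frac1n\sum_i\|x_i\|^2,\qquad\bar\gamma=\frac1n\sum_i\tilde L_i^2\|x_i\|^2,\qquad\bar K^2=\frac{\bar\gamma Q}{\lambda^2}\le K^2.$$

Let $\beta\in[1,1+K]$ be such that $\nabla P$ is $\beta\lambda$-Lipschitz. The minimizer is $w^*$, and $\alpha_i^*=-\phi_i'(x_i^Tw^*)$. A problem is *quadratic* if every $\phi_i''$ is a constant $\sigma_i$. In that case $\Sigma=\mathrm{Diag}(\sigma)$.

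### 1.1 Contributions

**A lower bound for adaptive methods.** For $n\ge1280b$ we construct one quadratic problem on which every unbiased update of $b$ coordinates needs $\Omega(K^2/b^2)$ iterations per digit. The method may know the whole problem. The bound holds for the mean squared dual error with arbitrary step sizes, and for the expected sub-optimality with step sizes bounded away from zero.

**A matching quadratic speedup.** Probabilities proportional to the dual residues, as in adfSDCA, give all sampled updates a common length bound. Such vectors can be balanced against each other. This attains the lower bound on ill-conditioned quadratic problems, and asymptotically on ill-conditioned twice differentiable ones.

**The value of adaptivity.** On ill-conditioned quadratic problems, the best fixed sampling has worst-case speedup of order $b^{3/2}$. Adaptive sampling with replacement has speedup at most of order $b$. The speedup $b^2$ therefore needs adaptivity and a well-designed joint law together.

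These results count iterations within the dual free SDCA family. They ignore the cost of constructing the samplings, and they are not oracle lower bounds. For example, SVRG needs only $O((n+\sqrt nK)\log(1/\epsilon))$ gradients (Allen-Zhu, 2018).

### 1.2 Outline

Section 2 defines the methods and states the main theorem. Section 3 gives the lower bounds. Section 4 describes the samplings that attain them, and Section 5 gives their convergence guarantees. The proofs are in the Appendix.

## 2 Dual Free SDCA with General Mini-batch Rules

The method stores $\alpha^{(t)}\in\mathbb R^n$ and $w^{(t)}=\frac1{\lambda n}X^T\alpha^{(t)}$. Its dual residue is $\kappa_i^{(t)}=\alpha_i^{(t)}+\phi_i'(x_i^Tw^{(t)})$.

**Definition 1.** A *$b$-rule* performs the update

$$\alpha^{(t+1)}=\alpha^{(t)}-\theta^{(t)}\hat\kappa^{(t)}.\tag{1}$$

The step size $\theta^{(t)}\in\mathbb R$ and the law of $\hat\kappa^{(t)}$ may depend on the problem and on the past. Given the past, $\hat\kappa^{(t)}$ has at most $b$ nonzero entries, mean $\kappa^{(t)}$ and finite variance.

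A random set $S$ with $|S|\le b$ and marginals $q_i=\mathbf P(i\in S)$ gives the estimator

$$\hat\kappa_i=\kappa_i/q_i\quad(i\in S),\qquad\hat\kappa_i=0\quad(i\notin S).\tag{2}$$

It is unbiased if $q_i>0$ whenever $\kappa_i\ne0$. Serial and mini-batch adfSDCA have this form. Greedy and other biased updates are not covered.

**Definition 2.** A *fixed sampling* uses (2) with independent, identically distributed sets, positive marginals and a constant step size. It is *curvature-blind* if the law of $S$ depends only on $X$, $\lambda$ and the smoothness constants. A $b$-rule samples *with replacement* if $\hat\kappa$ is the average of $b$ conditionally i.i.d. unbiased estimators, each with at most one nonzero entry.

We measure a rule on a problem by

$$\rho=\sup_{\alpha^{(0)}}\ \limsup_{t\to\infty}\big(\mathbf E[P(w^{(t)})-P(w^*)]\big)^{1/t},\qquad N=\frac1{1-\rho},$$

with $N=\infty$ if $\rho\ge1$. Thus $N$ plays the role of the factor multiplying $\log(1/\epsilon)$ as $\epsilon\to0$. Step sizes are *bounded away from zero* if $\theta^{(t)}\ge\theta_{\min}$ for some deterministic $\theta_{\min}>0$, however small. This holds for adfSDCA.

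**Theorem 1.** *Let $n\ge1280b$ and $K\ge b^2+\sqrt{nb}$. Over quadratic problems with $n$ examples, condition number $K$ and any dimension, the smallest achievable worst-case value of $N$ is*

1. *$\Theta(K^2/b)$ for curvature-blind fixed samplings;*
2. *$\Theta(K^2/b^{3/2})$ for fixed samplings;*
3. *$\Theta(K^2/b^2)$ for $b$-rules with step sizes bounded away from zero.*

*The implied constants are absolute. If also $K\ge b^4$, statements 1 and 3 hold over all problems with twice differentiable losses.*

The exponents have a common informal explanation. In dimension $d$, our hard problems cost about $K^2/(bd)$ iterations unless the sampling cancels its own noise, and a batch can cancel about $b$ linear quantities. A curvature-blind sampling fails already at $d=1$. A fixed sampling must balance $d\times d$ Hessians and fails at $d\approx\sqrt b$. An adaptive sampling need only balance vectors and fails at $d\approx b$.

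## 3 Lower Bounds

A *template* consists of unit vectors $f_1,\dots,f_m\in\mathbb R^d$ and signs $\varepsilon_j$ with $\sum_j\varepsilon_jf_jf_j^T=0$. For $n\ge m$ it defines a problem as follows. Set $\lambda=1$ and take $\ell=\lfloor n/m\rfloor$ copies of each $f_j$, with loss $u\mapsto\varepsilon_jKu^2/2$. Any remaining examples have $x_i=0$ and loss $Ku^2/2$. Then

$$X^T\Sigma X=0,\qquad P(w)=\tfrac12\|w\|^2,\qquad\alpha^*=0,\qquad\frac\ell n\ge\frac1{2m}.\tag{3}$$

### 3.1 Case I: Adaptive rules

**Theorem 2.** *(a) Let $n\ge1280b$ and $N_0=K^2/(4\cdot10^7\,b^2)$. There are a quadratic problem, a starting point and $c_0>0$ such that every $b$-rule satisfies*

$$\mathbf E\|\alpha^{(t)}-\alpha^*\|^2\ge c_0\max\{0,1-1/N_0\}^t\qquad(t\ge1).$$

*If the step sizes are bounded away from zero, then $N\ge N_0$.*

*(b) Let $n$ be even. On a quadratic problem with $d=1$, the same conclusions hold with $N_0=K^2/(8b)$ for all $b$-rules that sample with replacement.*

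Part (b) covers every serial rule. On its problem, Theorem 2 of He et al. (2018) gives $N\le n+K^2$. When $K^2\ge n$, no choice of probabilities and of step sizes bounded away from zero improves that guarantee by more than a factor of $16$. In particular, the square in Shalev-Shwartz's bound is necessary for his algorithm.

### 3.2 Case II: Fixed samplings

For a fixed sampling, the noise in the sampled Hessian limits the step size. This idea is familiar from mean-square stability analyses of SGD, such as Mulayoff and Michaeli (2023). The next lemma establishes it in the presence of the dual variables.

**Lemma 1.** *On a template problem, let $Z=\frac1n\sum_{i\in S}\sigma_ix_ix_i^T/q_i$ and $\chi=\frac1d\mathbf E\|Z\|_F^2$. Every fixed sampling satisfies $N\ge\chi/16$, whatever its step size.*

**Theorem 3.** *(a) If $n\ge2b$, every curvature-blind fixed sampling has $N\ge K^2/(256b)$ on some quadratic problem, for all step sizes.*

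*(b) If $n\ge32b$, there is a quadratic problem on which every fixed sampling has $N\ge K^2/(4\cdot10^4\,b^{3/2})$.*

## 4 Balanced Mini-batch Sampling

**Lemma 2.** *Let $q\in[0,1]^n$ have integer sum $b$, and let $Y$ be a matrix whose columns $y_1,\dots,y_n$ have norm at most $R$. There is a random set $S$ of size $b$ with marginals $q$ such that $\zeta=\mathbf 1_S-q$ satisfies*

$$\mathbf E[\zeta\zeta^T]\preceq4\,\mathrm{Diag}(q),\qquad\mathbf E[(Y\zeta)(Y\zeta)^T]\preceq4R^2I.$$

This lemma is a variant of known results. Its proof uses the walk of the cube method (Deville and Tillé, 2004). The first inequality is the type of guarantee provided by sub-isotropic rounding (Bansal, 2019). The second is a Komlós-type covariance bound (Nikolov, 2013; Bansal et al., 2018; Harshaw et al., 2019). We include a proof because we need both inequalities with an exact batch size.

**Algorithm 1 (Balanced mini-batch adfSDCA).** Let $s_i=\sqrt{1+\|x_i\|^2/Q}$. At each iteration:

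1. Compute $\kappa$. If it has at most $b$ nonzero entries, set $\hat\kappa=\kappa$ and go to step 5.
2. Set $q_i=\min\{1,s_i|\kappa_i|/\tau\}$, with $\tau$ chosen so that $\sum_iq_i=b$.
3. Set $y_i=\kappa_ix_i/(nq_i)$ if $0<q_i<1$, and $y_i=0$ otherwise.
4. Draw $S$ as in Lemma 2 with $R=\max_i\|y_i\|$, and form $\hat\kappa$ by (2).
5. Apply update (1).

For unit-norm data, these are the marginals of He et al. (2018) whenever theirs do not exceed one. The improvement comes from the joint law.

## 5 Convergence Analysis

### 5.1 Case I: Adaptive rules

For $j=1,2$, let $\Gamma_j=2\beta+2n/b+16\bar K^2/b^j$.

**Theorem 4.** *Run Algorithm 1 with $\theta=1/\Gamma_1$ on any problem, or with $\theta=1/\Gamma_2$ on a quadratic problem. Then*

$$\mathbf E[P(w^{(t)})-P(w^*)]\le\frac{\beta(1+2\bar K^2)}{2\lambda n}\,(1-\theta)^t\,\|\alpha^{(0)}-\alpha^*\|^2.$$

**Theorem 5.** *Suppose each $\phi_i$ is twice differentiable at $x_i^Tw^*$. There are adaptive step sizes, bounded away from zero, for which Algorithm 1 has*

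$$N=O\big(\beta+n/b+\bar K\sqrt\beta+\bar K^2/b^2\big).$$

Theorem 5 is an existence statement about the asymptotic rate. Its step sizes depend on the distance to the optimum, and its initial transient depends on the losses.

### 5.2 Case II: Fixed samplings

**Theorem 6.** *(a) On any problem, a uniformly random $b$-subset with $1/\theta=2\beta+n/b+2K^2/b$ gives $N\le1/\theta$.*

*(b) On a quadratic problem, use the sampling of Lemma 2 with $q_i=b/n$ and $y_i=\sigma_ix_ix_i^T/b$, regarded as vectors with the Frobenius norm. With*

$$\frac1\theta=2\beta+\frac{2n}b+\frac{8K\sqrt n}b+\frac{16K^2}{b^{3/2}},$$

*it gives $N\le1/\theta$.*

Theorem 1 follows from Theorems 2–6. Its hypotheses give $\beta\le2K^2/b^2$, $n/b\le K^2/b^2$ and $K\sqrt n/b\le K^2/b^{3/2}$. If $K\ge b^4$, then also $\bar K\sqrt\beta\le\sqrt2K^2/b^2$.

Two cases remain open in this regime. For losses without second derivatives, our bounds place the best adaptive speedup between $b$ and $b^2$. For non-quadratic losses, they place the best fixed speedup between $b$ and $b^{3/2}$.

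## A Appendix

### A.1 Preliminaries and Technical Results

Dividing the losses and $\alpha$ by $\lambda$, we assume $\lambda=1$. A superscript $+$ denotes the next iterate. In one-step estimates, $\mathbf E$ is conditional on the past. Write $\|c\|_n^2=\|c\|^2/n$ and $\|z\|_M^2=z^TMz$, and put

$$\tilde\alpha=\alpha-\alpha^*,\qquad z=w-w^*,\qquad r=\|\kappa\|_n,\qquad\eta=\hat\kappa-\kappa,\qquad\xi=\tfrac1nX^T\eta.$$

Then $\frac1nX^T\kappa=\nabla P(w)$, $z=\frac1nX^T\tilde\alpha$ and $\|z\|^2\le Q\|\tilde\alpha\|_n^2$. The matrix $H=\frac1n\sum_i\tilde L_i^2x_ix_i^T$ has trace $\bar\gamma$, and smoothness gives $\|\tilde\alpha-\kappa\|_n\le\|z\|_H$. Following Shalev-Shwartz (2015), expand $\tilde\alpha-\theta\kappa=(1-\theta)\tilde\alpha+\theta(\tilde\alpha-\kappa)$ to get, for $\theta\ge0$,

$$\|\tilde\alpha-\theta\kappa\|_n^2\le(1-\theta)\|\tilde\alpha\|_n^2+\theta\|z\|_H^2-\theta(1-\theta)r^2.\tag{4}$$

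We cancel the term $\theta\|z\|_H^2$ with a primal norm of small trace.

**Lemma 3.** *Let $I\preceq B\preceq\beta I$. There is a linear map $\mathcal M$ such that, for every $J\succeq0$, the matrix $M=\mathcal M(J)$ satisfies $M\succeq J/(2\beta)$, $\operatorname{tr}M\le2\operatorname{tr}J$, $\|M\|\le2\|J\|$ and*

$$\|z-\theta Bz\|_M^2\le(1-\theta)\|z\|_M^2-\theta\|z\|_J^2\qquad\big(0\le\theta\le\tfrac1{2\beta}\big).\tag{5}$$

*Proof.* Let $\theta_0=1/(2\beta)$ and $F=I-\theta_0B$, and define

$$M=\theta_0\sum_{j\ge0}(1-\theta_0)^{-j-1}F^jJF^j.$$

The first bound comes from the term $j=0$. The next two follow from $\|F\|\le1-\theta_0$ and $\theta_0\le\frac12$. Since $FMF=(1-\theta_0)M-\theta_0J$, (5) holds with equality at $\theta=\theta_0$, as it does at $\theta=0$. Its left side is convex in $\theta$ and its right side is affine. ∎

**Lemma 4.** *For $d=640b$ there is an orthogonal $d\times d$ matrix $O$ whose $b\times b$ submatrices all have norm at most $\frac12$.*

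*Proof.* We use the random rotation argument that goes back to Kashin (1977). For Haar-distributed $O$ and fixed unit vectors $u,v$, we have $\mathbf P(u^TOv>\frac14)\le e^{-d/32}$ (Ball, 1997, Lemma 2.2). The unit sphere of $\mathbb R^b$ has a $\frac14$-net of size at most $9^b$. The norm of a $b\times b$ matrix is at most twice the maximum of its bilinear form on this net (Vershynin, 2018, Chapter 4). A union bound over submatrices and net points bounds the failure probability by

$$(9ed/b)^{2b}e^{-d/32}\le e^{19.4b-20b}<1.\qquad∎$$

### A.2 Proof of Theorem 2

Consider a template problem with $\frac KnX^TX=kI$. Define

$$a=\frac{X^T\Sigma\alpha}{Kn},\qquad h=\frac{X^T\Sigma\kappa}{Kn},\qquad\hat g=\frac{X^T\hat\kappa}n,\qquad\hat h=\frac{X^T\Sigma\hat\kappa}{Kn}.$$

Since $\kappa=\alpha+\Sigma Xw$, we have $h=a+kw$, $\mathbf E\hat g=w$ and $\mathbf E\hat h=h$. Suppose that at every iteration

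$$\mathbf E\|\hat g\|^2\ge c\|h\|^2\tag{6}$$

for some constant $c>0$. We first derive the conclusions from (6), and then verify (6) for two templates.

**The potential.** Let $\Psi=\|a\|^2+\|h\|^2$. The update is $a^+=a-\theta\hat h$ and $h^+=h-\theta(\hat h+k\hat g)$. The term of $\mathbf E\Psi^+$ that is linear in $\theta$ equals

$$-2\theta\,h^T(a+h+kw)=-4\theta\|h\|^2.$$

Also $\|\hat h\|^2+\|\hat h+k\hat g\|^2\ge\frac12k^2\|\hat g\|^2$. Hence, for every real $\theta$,

$$\mathbf E\Psi^+\ge\Psi-\Big(4\theta-\frac{ck^2\theta^2}2\Big)\|h\|^2\ge\Big(1-\frac8{ck^2}\Big)\Psi.\tag{7}$$

Start from any point with $w^{(0)}\ne0$, so that $\Psi^{(0)}>0$. Since $\Psi\le(1+(1+k)^2)\|\alpha\|_n^2$, iterating (7) proves the dual bound for any $N_0\le ck^2/8$.

Now suppose $\theta^{(t)}\ge\theta_{\min}$. By (6), $\mathbf E\|w^+-w\|^2\ge c\theta_{\min}^2\|h\|^2$. Moreover $\Psi\le3\|h\|^2+2k^2\|w\|^2$. Taking full expectations,

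$$\mathbf E\Psi^{(t)}\le\Big(\frac6{c\theta_{\min}^2}+2k^2\Big)\big(\mathbf E\|w^{(t)}\|^2+\mathbf E\|w^{(t+1)}\|^2\big).$$

With (3) and (7), this gives $N\ge ck^2/8$.

**Part (a).** Take $d$ and $O$ from Lemma 4. The template consists of $e_1,\dots,e_d$ with sign $+$ and $Oe_1,\dots,Oe_d$ with sign $-$. Here $k=2K\ell/n\ge K/(1280b)$.

Because $\hat\kappa$ has at most $b$ nonzero entries, we can write $\hat g=u+Ov$ and $\hat h=u-Ov$, where $u$ and $v$ have at most $b$ nonzero entries. Lemma 4 gives $|2u^TOv|\le\frac12(\|u\|^2+\|v\|^2)$, so $\|\hat g\|^2\ge\frac13\|\hat h\|^2$. Jensen's inequality yields (6) with $c=\frac13$. Finally, $24\cdot1280^2<4\cdot10^7$.

**Part (b).** Take $d=1$ and $f_1=f_2=1$ with opposite signs, so that $k=K$. An unbiased estimator with one nonzero entry has $|\hat g|=|\hat h|$, and hence $\mathbf E\hat g^2\ge h^2$. Averaging $b$ i.i.d. copies divides the second moment by at most $b$. Thus (6) holds with $c=1/b$. ∎

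### A.3 Proof of Lemma 1 and Theorem 3

*Proof of Lemma 1.* We may assume $\rho<1$ and $\chi>0$. Since $\mathbf Ew^{(t)}=(1-\theta)^tw^{(0)}$, we have $\rho\ge(1-\theta)^2$. Hence $0<\theta<2$ and $N\ge1/(2\theta)$. It remains to show that $\theta\chi<8$.

**Unrolling the recursion.** Let $G=\frac1n\Sigma XX^T$, so that $G^2=0$ and $\kappa=(I+G)\alpha$. Let $\Xi$ be the diagonal matrix with entries $\mathbf 1_{i\in S}/q_i-1$. With $F=(1-\theta)I-\theta G$,

$$\kappa^+=F\kappa-\theta(I+G)\Xi\kappa.$$

Put $C_t=\mathbf E[\kappa^{(t)}\kappa^{(t)T}]$ and $U_t=\mathbf E[\Xi C_t\Xi]$. The noise terms are martingale differences, so

$$C_t\succeq\theta^2\sum_{j<t}T_jU_{t-1-j}T_j^T,\qquad T_j=F^j(I+G)=a_jI+(a_j-c_j)G,\tag{8}$$

where $a_j=(1-\theta)^j$ and $c_j=j\theta(1-\theta)^{j-1}$, with $a_0=1$ and $c_0=0$.

Split the sequence $(a_j-c_j)\in\ell_2$ into a multiple of $(a_j)$ and an orthogonal part. With $s=(1-\theta)^2$, the orthogonal part has squared norm

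$$\sum c_j^2-\frac{(\sum a_jc_j)^2}{\sum a_j^2}=\frac{\theta^2(1+s)-\theta^2s}{(1-s)^3}=\frac1{\theta(2-\theta)^3}\ge\frac1{8\theta}.$$

The cross terms between the two parts sum to zero. Therefore, for every $U\succeq0$,

$$\theta^2\sum_{j\ge0}T_jUT_j^T\succeq\frac\theta8\,GUG^T.\tag{9}$$

**Passing to the primal noise.** Define the order-preserving linear maps

$$\mathcal O(C)=n^{-2}X^T\mathbf E[\Xi C\Xi]X,\qquad\mathcal Z(A)=\mathbf E[ZAZ].$$

By (3), $Z=\frac1nX^T\Xi\Sigma X$, so $\mathcal O(\Sigma XAX^T\Sigma)=\mathcal Z(A)$. Writing $W_t=\mathcal O(C_t)=n^{-2}X^TU_tX$, we get $\mathcal O(GU_tG^T)=\mathcal Z(W_t)$.

Start from $\kappa^{(0)}=\sqrt d\,\Sigma Xe_l$ with $l$ uniform in $\{1,\dots,d\}$. This is possible because $I+G$ is invertible, and it gives $W_0=\mathcal Z(I)$. We have $\theta^2\operatorname{tr}W_t\le\mathbf E\|w^{(t+1)}\|^2$. As $\rho<1$ and there are finitely many starting points, $W=\sum_tW_t$ is finite.

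Apply $\mathcal O$ to (8), sum over $t\ge1$ and use (9). All terms are positive semidefinite, so the sums may be rearranged, and

$$W\succeq\mathcal Z(I)+\frac\theta8\mathcal Z(W).$$

Iterating gives $\operatorname{tr}W\ge\sum_{j\ge1}(\theta/8)^{j-1}\langle I,\mathcal Z^j(I)\rangle$, a series of nonnegative terms. The map $\mathcal Z$ is self-adjoint for the Frobenius inner product, and $\langle I,\mathcal Z(I)\rangle=d\chi$. By the spectral theorem and Jensen's inequality, $\langle I,\mathcal Z^j(I)\rangle\ge d\chi^j$ for even $j$. Convergence of the series forces $\theta\chi<8$. ∎

*Proof of Theorem 3.* Let $\omega_j$ be the average of $\mathbf 1_{i\in S}/q_i$ over the $\ell$ copies of $f_j$. Each $\omega_j$ has mean one, and at most $b$ of them are nonzero. By (3),

$$\chi\ge\frac{K^2}{4m^2d}\,\mathbf E\Big\|\sum_j\varepsilon_j\omega_jf_jf_j^T\Big\|_F^2.\tag{10}$$

(a) Take $d=1$, $m=2b$ and all $f_j=1$, with signs that sum to zero. A curvature-blind sampling does not depend on the signs. Let $\nu$ be the average of the $\omega_j$. For uniformly random signs with sum zero,

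$$\mathbf E_\varepsilon\Big(\sum_j\varepsilon_j\omega_j\Big)^2=\frac m{m-1}\sum_j(\omega_j-\nu)^2\ge b\nu^2,$$

because at least $b$ of the $\omega_j$ vanish. Since $\mathbf E\nu^2\ge1$, some choice of signs has $\chi\ge K^2/(16b)$. Apply Lemma 1.

(b) Let $d=\lceil3\sqrt b\rceil\le4\sqrt b$. The template contains

- the vector $(e_j-e_l)/\sqrt2$ with sign $+$, for each ordered pair $j\ne l$;
- $d$ copies of $\mathbf 1/\sqrt d$ with sign $+$;
- $d$ copies of each $e_j$ with sign $-$.

The three groups contribute $dI-\mathbf 1\mathbf 1^T$, $\mathbf 1\mathbf 1^T$ and $-dI$, which sum to zero. Also $m=2d^2\le32b$.

Let $\nu$ be the average of $\omega$ over the second group, so that $\mathbf E\nu^2\ge1$. An off-diagonal entry $(j,l)$ of the matrix in (10) equals $\nu$ unless the pair $(j,l)$ or $(l,j)$ is sampled. So at least $d(d-1)-2b\ge4d^2/9$ entries equal $\nu$. Therefore

$$\chi\ge\frac{K^2}{36d^3}\ge\frac{K^2}{2304\,b^{3/2}},$$

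and Lemma 1 gives the claim. ∎

### A.4 Proof of Lemma 2

The laws on $b$-subsets with marginals $q$ form a compact convex set, and $\mathbf E[\zeta\zeta^T]$ is linear in the law. By the minimax theorem, it suffices to find, for each pair $W,M\succeq0$, such a law with

$$\mathbf E\,\zeta^TW\zeta\le4\sum_iW_{ii}q_i,\qquad\mathbf E\|Y\zeta\|_M^2\le4R^2\operatorname{tr}M.\tag{11}$$

Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M$, padded with zeros.

**The walk.** We run a martingale $p\in[0,1]^n$ that starts at $q$ and preserves $\sum_ip_i=b$. Suppose $k>0$ coordinates are fractional. Then $k\ge2$, and we put $j=\lceil k/4\rceil$.

Among vectors supported on these coordinates, there is a subspace of codimension at most $j-1$ on which $u^TWu\le4\sum_iW_{ii}u_i^2$. Indeed, after rescaling its nonzero diagonal entries to one, the relevant submatrix of $W$ has trace at most $k$. It therefore has fewer than $k/4$ eigenvalues above $4$. The same argument for $Y^TY$ gives a subspace of codimension at most $j-1$ on which $\|Yu\|^2\le4R^2\|u\|^2$.

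Require in addition that $\sum_iu_i=0$ and that $Yu$ be orthogonal to the first $j-1$ eigenvectors of $M$. There are at most $1+3(j-1)<k$ constraints in total, so a nonzero solution $u$ exists. It satisfies

$$u^TWu\le4\sum_iW_{ii}u_i^2,\qquad\|Yu\|_M^2\le4R^2m_j\|u\|^2.\tag{12}$$

Move to one of the two endpoints of $(p+\mathbb Ru)\cap[0,1]^n$, with probabilities that preserve the mean. Each move makes a new coordinate integral. The walk therefore ends at some $\mathbf 1_S$ with $|S|=b$ and marginals $q$.

**The estimates.** Martingale increments are orthogonal, and the expected sum of squared increments of $p_i$ is $q_i(1-q_i)$. With (12), this proves the first part of (11).

Let $A_j$ be the expected sum of squared lengths of the moves with $\lceil k/4\rceil=j$. Once $k\le4j$, the expected remaining sum is $\sum_ip_i(1-p_i)\le j$. Hence $A_1+\dots+A_j\le j$ for every $j$. By (12) and summation by parts,

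$$\mathbf E\|Y\zeta\|_M^2\le4R^2\sum_jm_jA_j\le4R^2\sum_jm_j.\qquad∎$$

### A.5 Proof of Theorems 4 and 5

*Proof of Theorem 4.* We first bound the noise, which is zero if step 1 sets $\hat\kappa=\kappa$. Otherwise, since $\sum_is_i^2=2n$, we have $b\tau\le\sum_is_i|\kappa_i|\le\sqrt2\,nr$. For fractional $q_i$ we have $|\kappa_i|/q_i=\tau/s_i$. Using $s_i\ge1$ and $\|x_i\|/s_i\le\sqrt Q$, we obtain

$$\mathbf E\|\eta\|_n^2\le\tau r\le\frac{\sqrt2\,n}b\,r^2,\qquad R^2\le\frac{\tau^2Q}{n^2}\le\frac{2Qr^2}{b^2}.\tag{13}$$

Since $\xi=Y\zeta$, Lemma 2 gives

$$\mathbf E\|\xi\|^2\le\frac{8Qr^2}b,\qquad\mathbf E[\xi\xi^T]\preceq\frac{8Qr^2}{b^2}I.\tag{14}$$

Define

$$D=\|\tilde\alpha\|_n^2+2\bar\gamma\|z\|^2,\qquad V=\|\tilde\alpha\|_n^2+\|z\|_{\mathcal M(H)}^2,$$

where $V$ uses Lemma 3 with $B=\nabla^2P(w^*)$, when this Hessian exists. Both are squared Euclidean norms of $\tilde\alpha$, which we denote by $\|\cdot\|_D$ and $\|\cdot\|_V$. They satisfy

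$$\|\tilde\alpha\|_n^2\le V\le D\le(1+2\bar K^2)\|\tilde\alpha\|_n^2.$$

By (13), (14) and $\operatorname{tr}\mathcal M(H)\le2\bar\gamma$,

$$\mathbf E\|\eta\|_D^2\le(\Gamma_1-1)r^2,\qquad\mathbf E\|\eta\|_V^2\le(\Gamma_2-1)r^2.\tag{15}$$

Let $0\le\theta\le1/(2\beta)$. A gradient step satisfies $\|z-\theta\nabla P(w)\|\le(1-\theta)\|z\|$, and $H\preceq\bar\gamma I$. So

$$2\bar\gamma\|z-\theta\nabla P(w)\|^2\le(1-\theta)\,2\bar\gamma\|z\|^2-\theta\|z\|_H^2.$$

Adding (4) and the noise term gives, for $U=D$,

$$\mathbf EU^+\le(1-\theta)U-\theta(1-\theta)r^2+\theta^2\mathbf E\|\eta\|_U^2.\tag{16}$$

On a quadratic problem $\nabla P(w)=Bz$, so (5) gives (16) for $U=V$ as well. By (15), the stated step sizes yield $\mathbf EU^+\le(1-\theta)U$. Finally, $P(w)-P(w^*)\le\frac\beta2\|z\|^2\le\frac\beta2U$. ∎

*Proof of Theorem 5.* Let $\Gamma=\beta+n/b+\bar K\sqrt\beta+\bar K^2/b^2$. The potential $V$ contracts quickly only near the optimum. Away from the optimum we take small steps and use a high power of $D$.

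**Step 1: drift.** We have $\nabla P(w)=Bz+o(\|z\|)$. So there is $\delta_0>0$ such that, when $V\le\delta_0$, (16) holds for $V$ with an extra term $\theta V/2$. Call a step *admissible for $D$* if $\theta\le\min\{1/\Gamma,1/(2\Gamma_1)\}$. Call it *admissible for $V$* if $\theta\le\min\{1/\Gamma,1/(2\Gamma_2)\}$ and $V\le\delta_0$. By (15), a step admissible for $U\in\{D,V\}$ satisfies

$$\mathbf EU^+-U\le-\tfrac\theta2(U+r^2),\qquad\theta\,\mathbf E\|\eta\|_U^2\le\tfrac12r^2.\tag{17}$$

**Step 2: fluctuations.** Lemma 3 gives $r^2\le2\|\tilde\alpha\|_n^2+2\|z\|_H^2\le4\beta U$. Since $\|\zeta\|^2\le\|\zeta\|_1\le2b$, we always have $\|\eta\|_n^2\le2b\tau^2/n$ and $\|\xi\|\le2bR$. Therefore

$$\|\eta\|_U^2\le(4n/b+16\bar K^2)r^2\le64\Gamma^2U.\tag{18}$$

Let $u=\tilde\alpha-\theta\kappa$, so that $U^+=\|u\|_U^2-2\theta\langle u,\eta\rangle_U+\theta^2\|\eta\|_U^2$. For an admissible step, $\|u\|_U^2\le\mathbf EU^+\le U$. The primal matrices in $D$ and $V$ have norm at most $2\bar\gamma$, so (13) and (14) give

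$$\mathbf E\langle u,\eta\rangle_U^2\le2\big(\sqrt2\,n/b+16\bar K^2/b^2\big)Ur^2\le32\Gamma Ur^2.$$

By (17) and (18), $\theta^4\mathbf E\|\eta\|_U^4\le32\theta^2\Gamma Ur^2$. Consequently

$$U^+-\mathbf EU^+\le80\theta\Gamma U,\qquad\operatorname{Var}(U^+)\le320\theta^2\Gamma Ur^2.$$

**Step 3: powers.** Let $s\ge0$ and $p\ge1$. Suppose the step is admissible for $U$ and $\vartheta:=p\theta U/(U+s)\le1/(640\Gamma)$. The centered variable $x=p(U^+-\mathbf EU^+)/(U+s)$ then satisfies $x\le1$ and $\mathbf Ex^2\le p\theta r^2/(2(U+s))$. Since $e^x\le1+x+x^2$ for $x\le1$, (17) gives

$$\mathbf E\Big(\frac{U^++s}{U+s}\Big)^p\le\mathbf E\exp\Big(\frac{p(U^+-U)}{U+s}\Big)\le e^{-\vartheta/2}\le1-\frac\vartheta4.\tag{19}$$

**Step 4: a global potential.** By (18), $r^2\le4\beta V$ and equivalence of norms, there is a problem-dependent $C\ge1$ with $V^+\le D^+\le CV$ for all $\theta\in[0,1]$. Set

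$$\delta=\frac{\delta_0}{4C},\qquad s=\frac\delta{2C^2},\qquad\theta_1=\frac1{2560\Gamma},$$

and choose $p\ge2b$ with $2^{-p}\le\theta_1/8$. Use the step size

$$\theta=\theta_1\min\Big\{1,\frac{V+s}{pV}\Big\}\ge\frac{\theta_1}p,$$

with $\theta=\theta_1$ at the optimum. Define $\Phi_1=(V+s)^p-s^p$ and $\Phi_2=(D^2/\delta)^p$. We have four estimates.

- If $V\le\delta_0$, apply (19) to $V$ with $\vartheta=\theta_1\min\{1,pV/(V+s)\}$. Since $\vartheta(V+s)^p\ge\theta_1\Phi_1$, we get $\mathbf E\Phi_1^+\le(1-\theta_1/4)\Phi_1$.
- If $V\ge s$, then $\theta\le2\theta_1/p\le\theta_1/b$, which is admissible for $D$. Apply (19) with exponent $2p$ and shift $0$, so that $\vartheta\in[2\theta_1,4\theta_1]$. This gives $\mathbf E\Phi_2^+\le(1-\theta_1/4)\Phi_2$.
- If $V>\delta_0$, then $V^++s\le2CV\le D^2/(2\delta)$, so $\Phi_1^+\le2^{-p}\Phi_2$.
- If $V<s$, then $(D^+)^2/\delta\le V/2$, so $\Phi_2^+\le2^{-p}V^p\le2^{-p}\Phi_1$.

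In every case, $\Phi=\Phi_1+\Phi_2$ satisfies $\mathbf E\Phi^+\le(1-\theta_1/8)\Phi$. Since $\Phi\ge ps^{p-1}V$, we conclude that $N\le8/\theta_1=O(\Gamma)$. ∎

### A.6 Proof of Theorem 6

(a) A uniform $b$-subset has $\mathbf E[\zeta\zeta^T]\preceq\frac bnI$. Hence $\mathbf E\|\eta\|_n^2\le\frac nbr^2$ and $\mathbf E\|\xi\|^2\le r^2/b$. Substituting in (16) and using $\bar\gamma\le K^2$ gives $\mathbf ED^+\le(1-\theta)D$.

(b) **Noise estimates.** Put $\Xi=\frac nb\mathrm{Diag}(\zeta)$ and $Z=\frac1nX^T\Xi\Sigma X=\sum_i\zeta_iy_i$. By Lemma 2 with $R=K/b$, for all $c\in\mathbb R^n$, $v\in\mathbb R^d$ and $A\succeq0$,

$$\mathbf E\big\|\tfrac1nX^T\Xi c\big\|^2\le\frac4b\|c\|_n^2,\qquad\mathbf E\|Zv\|_A^2\le\frac{4K^2}{b^2}\operatorname{tr}(A)\|v\|^2.\tag{20}$$

The second bound comes from testing $Z$ against $uv^T$ for each unit eigenvector $u$ of $A$. The first, with $c=\Sigma Xv$, gives $\mathbf E\|Zv\|^2\le\frac4b\|v\|_H^2$.

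Let $\mu=K^2/\sqrt b$, $J=H+\mu I$ and $M=\mathcal M(J)$, with $B=\nabla^2P$. Then $M\preceq\mathcal M(H)+2\mu I$ and $\|M\|\le4K^2$. Therefore

$$\mathbf E\|Zv\|_M^2\le\frac{8K^4}{b^2}\|v\|^2+\frac{8\mu}b\|v\|_H^2=\frac{8K^2}{b^{3/2}}\|v\|_J^2.\tag{21}$$

**Splitting the residue.** For the analysis only, define $\bar z^{(0)}=0$ and $\bar z^+=(1-\theta)\bar z+\theta z$. Set $v=z-\bar z$ and $e=\tilde\alpha+\Sigma X\bar z$. Since $\kappa=\tilde\alpha+\Sigma Xz$,

$$\kappa=e+\Sigma Xv,\qquad e^+=(1-\theta)e-\theta\,\Xi\kappa,\qquad\xi=\tfrac1nX^T\Xi e+Zv.$$

Using (5), (20), (21) and $\mathbf E\|\Xi\kappa\|_n^2\le\frac nbr^2$, we obtain

$$\begin{aligned}\|\bar z^+\|_J^2&=(1-\theta)\|\bar z\|_J^2+\theta\|z\|_J^2-\theta(1-\theta)\|v\|_J^2,\\\mathbf E\|z^+\|_M^2&\le(1-\theta)\|z\|_M^2-\theta\|z\|_J^2+\theta^2\Big(\frac{32K^2}b\|e\|_n^2+\frac{16K^2}{b^{3/2}}\|v\|_J^2\Big),\\\mathbf E\|e^+\|_n^2&\le(1-\theta)^2\|e\|_n^2+\frac{2n}b\,\theta^2\big(\|e\|_n^2+\|v\|_J^2\big).\end{aligned}$$

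Let $\Lambda=\|\bar z\|_J^2+\|z\|_M^2+\frac{4K}{\sqrt n}\|e\|_n^2$. Adding the three estimates with these weights gives

$$\begin{aligned}\mathbf E\Lambda^+\le(1-\theta)\Lambda&-\theta\Big[1-\theta\Big(1+\frac{16K^2}{b^{3/2}}+\frac{8K\sqrt n}b\Big)\Big]\|v\|_J^2\\&-\frac{4K\theta}{\sqrt n}\Big[1-\theta\Big(1+\frac{2n}b+\frac{8K\sqrt n}b\Big)\Big]\|e\|_n^2.\end{aligned}$$

Both brackets are nonnegative for the stated step size. Since $M\succeq\frac\mu{2\beta}I$, we have $P(w)-P(w^*)\le\beta^2\Lambda/\mu$. Hence $\rho\le1-\theta$ and $N\le1/\theta$. ∎
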